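# Almost Global Synchronization on the Sphere Can Take Stretched-Exponential Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard consensus protocol on the unit sphere $\mathcal S^2$ synchronizes every connected undirected network from almost every initial condition. We study how long this takes. For an absolute constant $C$ and all integers $K\ge2$ and $N\ge K^C$, we construct a connected unweighted graph on $N$ agents with the following property. From independent uniform initial directions, the agents enter no open hemisphere before time $2^K$, with probability at least $K^{-C\log K}$. Hence the worst expected synchronization time is at least $\exp(N^c)$ for large $N$, and there is no bound polynomial in $N$ and in the inverse failure probability. The same lower bounds hold for a torque controller with unit inertia and large damping, started at rest. Our probability bound is small, and we make no claim about the median time.

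## I. Introduction

Aligning one body axis across a group of satellites, or the headings of a swarm, is a consensus problem on $\mathcal S^2$. The topology of the sphere prevents continuous feedback from solving it globally, so the usual goal is convergence from almost all initial conditions. That guarantee gives no time scale, since a trajectory may wait near many unstable equilibria on its way.

In [1], Pereira and Dimarogonas propose a family of torque controllers and give conditions for almost global synchronization on trees. They also examine the unstable equilibria of the underlying kinematic protocol [2], and raise the question of the speed of convergence. In [3], the kinematic protocol is shown to synchronize almost globally on every connected undirected graph, and a second proof appears in [4]. Both proofs find an unstable direction at each unsynchronized equilibrium, and neither bounds the time. Directed graphs can obstruct almost global consensus [5].

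Slow convergence is known in other settings. In [6], clusters on a sphere persist for exponentially long times because their interaction is exponentially weak. In [7], an objective function is designed on which gradient descent visits a chain of saddles with geometrically growing waiting times. This is the closest precedent for our result. Its construction keeps future escape directions stable until their turn. On the sphere the objective is prescribed, and every unsynchronized equilibrium has a descent direction among the same three conformal motions.

Our contribution is to show that unit weights and linear coupling nevertheless allow a stretched-exponential expected time. Our networks pass the unavoidable instability back and forth between two conformal motions, and contract each while the other grows. Several ingredients are borrowed: protection of saddle connections by symmetry [8], stabilization by alternating saddles as in ion traps [9], the conformal degeneracy of the identity map of $\mathcal S^2$ [10], slow-fast reduction [11], and the hyperbolic description of all-to-all coupling [12].

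Section III states the problem, and Section IV builds the components of the network. Sections V and VI prove the lower bounds for weighted and unweighted graphs. Two auxiliary proofs are in the appendices.

## II. Notation

The canonical basis of $\mathbb R^3$ is $\mathbf u_1,\mathbf u_2,\mathbf u_3$, and $\Pi(\mathbf n)=I-\mathbf n\mathbf n^T$. Rotation by $\varphi$ about $\mathbf u_3$ is $\mathcal R(\varphi)$, and $\mathbf a(\varphi)=\mathcal R(\varphi)\mathbf u_1$. Norms are Euclidean. Derivatives of norms and maxima are right derivatives.

The letters $c,C$ denote positive absolute constants, and $P$ denotes a quantity $K^C$. All three may change between statements and between steps of a proof.

## III. Problem Statement

Consider a connected undirected graph on $N$ agents, with neighbor sets $\mathcal N_i$, and the protocol
$$\dot{\mathbf n}_i=\Pi(\mathbf n_i)\sum_{j\in\mathcal N_i}\mathbf n_j,\qquad \mathbf n_i\in\mathcal S^2. \tag{1}$$
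It corresponds to the distance function $f(s)=s$ in [1]. The initial directions are independent and uniform.

**Definition 1.** The *gathering time* $T$ is the infimum of the times at which all agents lie in a common open hemisphere.

Open hemispheres are forward invariant under (1). Any synchronization time is at least $T$, and $T<\infty$ almost surely by [3].

**Problem 1.** Decide whether a polynomial $p$ exists such that $\Pr\{T>p(N,1/\alpha)\}\le\alpha$ for all connected graphs and all $\alpha\in(0,1)$.

## IV. Proposed Network

### A. Preliminaries

We first allow symmetric weights $a_{ij}\ge0$ and drag coefficients $m_i>0$:
$$m_i\dot{\mathbf n}_i=\mathbf F_i:=\Pi(\mathbf n_i)\sum_j a_{ij}\mathbf n_j. \tag{2}$$
The forces $\mathbf F_i$ are minus the gradient of the energy $D=\sum_{i<j}a_{ij}(1-\mathbf n_i^T\mathbf n_j)$. Its Hessian on tangent vectors is
$$Q(\mathbf v)=\sum_{i<j}a_{ij}\left[\mathbf n_i^T\mathbf n_j(|\mathbf v_i|^2+|\mathbf v_j|^2)-2\mathbf v_i^T\mathbf v_j\right]. \tag{3}$$

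Our networks have two *mirrors* $S_1,S_2$. The mirror $S_l$ reverses the $l$-th spatial coordinate and relabels the agents by an automorphism. Both act orthogonally in all coordinates used below. We write $\Delta\mathbf x=\mathbf x-S_l\mathbf x$, and statements involving $\Delta$ apply to each mirror separately.

**Definition 2.** A function $\mathbf e(t)$ is *$\nu$-small along $\mathbf x(t)$ at rate $\beta$* if
$$|\mathbf e|\le\nu,\qquad |\Delta\mathbf e|\le\nu\left(|\Delta\mathbf x|+e^{-\beta t}\right).$$

The second inequality keeps errors from spoiling a very accurate symmetry.

**Proposition 1.** Let $P\ge2$ and $\lambda\ge100P^4$, and let $\mathbf x(t)$ stay in a convex mirror-invariant set. Suppose that $\dot{\mathbf w}=-\lambda G(\mathbf x,\mathbf w)+\mathbf r$, where $G$ commutes with the mirrors and $G(\mathbf x,0)=0$. Assume that, whenever $|\mathbf w|\le\lambda^{-1/2}$:

1. the second derivatives of $G$ are bounded by $P$, and the symmetric part of $\partial_{\mathbf w}G$ is at least $I/P$;
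2. $|\mathbf r|\le P$ and $|\Delta\mathbf r|+|\Delta\dot{\mathbf x}|\le P(|\Delta\mathbf x|+|\Delta\mathbf w|+e^{-t})$.

If $|\mathbf w(0)|\le P/\lambda$, then $\mathbf w$ is $(8P^4/\lambda)$-small along $\mathbf x$ at rate $1$.

*Proof.* From $\frac d{dt}|\mathbf w|\le-\lambda|\mathbf w|/P+P$ we get $|\mathbf w|\le P^2/\lambda$. Put $a=|\Delta\mathbf w|$, $d=|\Delta\mathbf x|+e^{-t}$ and $\nu=8P^4/\lambda$. Since $|\partial_{\mathbf x}G|\le P|\mathbf w|$,
$$\dot a\le-\lambda a/P+P^3d+P(a+d).$$
Initially $a<\nu d$. If $a=\nu d$, then $\dot a\le-6P^3d$ while $\dot d\ge-3Pd$. Thus $a\le\nu d$ persists. ∎

**Remark 2.** We also use the implicit function theorem with the bounds given by its contraction proof. Suppose a function has a parametrized branch of minima, with Hessian at least $1/P$ and with derivatives up to a fixed order bounded by $P$ within distance $1/P$. A perturbation of size $\gamma\le P^{-C}$ in these norms has a unique nearby branch. The branch and the minimum value move by at most $P^C\gamma$, with a fixed loss of derivatives.

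In particular, suppose $E_1$ has such a branch and is constant on it, and $E_2$ obeys the same derivative bounds. Then the minimum of $\sigma E_1+E_2$ equals a constant, plus $E_2$ on that branch, plus $O(P^C/\sigma)$.

### B. Reduced Model

The network will imitate a system with state $\mathbf x=(\xi,\eta,\psi,\varphi_1,\varphi_2)$ in the box
$$\mathcal U=\{|\xi|,|\eta|,|\psi|\le3,\ \ 0\le\varphi_1,\varphi_2\le8K\}.$$
The mirror $S_1$ reverses $\xi$, the mirror $S_2$ reverses $\eta$, and both exchange the angles.

The angles advance through stops near $\varphi_j^*=j\pi/2-0.05$. At odd stops $\xi$ is unstable and $\eta$ is stable, and at even stops the roles are reversed. When the unstable coordinate has grown enough, it releases the angles. The coordinate $\psi$ makes $\xi$ contract much faster than it expands.

Set $\theta=0.02$, and call $[\varphi_j^*-\theta,\varphi_j^*+\theta]$ the $j$-th *window*. Fix a smooth $\pi$-periodic function $b$ with values in $[0,1]$, equal to $1$ near even windows and $0$ near odd ones. For small $s>0$, take a smooth $\pi$-periodic function $g$ such that

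- $g(\varphi)=\varphi_j^*-\varphi$ on $\mathcal I_j=[\varphi_j^*-\theta,\varphi_j^*+s]$;
- $g\ge-2s$ on $[\varphi_j^*+s,\varphi_j^*+2s]$;
- $g\ge\theta+|b'|$ on $[\varphi_j^*+2s,\varphi_{j+1}^*-\theta]$.

With upper signs for $k=1$ and lower signs for $k=2$, define
$$W_{\rm core}=\tfrac12\psi^2-\tfrac94(\xi^2+\eta^2)+\tfrac54\sum_{k=1}^2\left[(\xi^2-\eta^2)\cos2\varphi_k\pm2\xi\eta\sin2\varphi_k\right],$$
$$W_{\rm mot}(\psi,\varphi)=-\tfrac12b(\varphi)\psi-\int_0^\varphi g,\qquad W_0=W_{\rm core}+\sum_{k=1}^2W_{\rm mot}(\psi,\varphi_k).$$
Let $\mathbf p=(\xi,\psi)$, $\mathbf p^\perp=(\psi,-\xi)$ and $\kappa=2000$. The reduced model is
$$\begin{aligned}\dot{\mathbf p}&=-\nabla_{\mathbf p}W_0-\kappa(\mathbf p^\perp\!\cdot\nabla_{\mathbf p}W_0)\,\mathbf p^\perp+\mathbf e_{\mathbf p},\\ m\dot\eta&=-\partial_\eta W_0+e_\eta,\\ m\dot\varphi_k&=-\rho\,\partial_{\varphi_k}W_0+e_k.\end{aligned}\tag{4}$$

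**Proposition 3.** There are absolute constants $s,\rho,\delta>0$ for which the following holds for all $K\ge2$ and $0<m\le1/\kappa$. Suppose $\mathbf x(0)$ is within $\delta/2$ of $(0,0,0,\varphi_1^*,\varphi_1^*)$. Suppose also that, while $\mathbf x\in\mathcal U$, it satisfies (4) with an error that is $\delta^2$-small along $\mathbf x$ at rate $1/m$. Then $\mathbf x$ stays in the interior of $\mathcal U$ until time $2^K$.

*Proof.* The two asymmetries are measured by
$$X=\max\{|\xi|,|\chi|,\delta e^{-t/m}\},\qquad Y=\max\{|\eta|,|\chi|,\delta e^{-t/m}\},$$
where $\chi=\varphi_1-\varphi_2$. With the absolute constant $A\ge1$ appearing in (6) below, put
$$r_1=5\sqrt s,\qquad r=4Ar_1,\qquad r_0=s/(20r).$$
We choose $s$ small, then $\rho$ large, and then $\delta$ small. The letter $B$ denotes constants that may depend on $s$ and $\rho$, but not on $\delta,m,K$.

While $|\xi|,|\eta|\le r$ and $|\psi|\le2$, system (4) reads
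$$\begin{aligned}\dot\xi&=\left[-(1+\kappa\psi^2)h_1+\kappa\psi(\psi-\bar b)\right]\xi+O(r)X,\\ \dot\psi&=\bar b-\psi+O(r),\qquad m\dot\eta=-h_2\eta+O(r)Y,\\ m\dot\varphi_k&=\rho\left[g+\tfrac12b'\psi+\tfrac52(\xi^2-\eta^2)\sin2\varphi_k\mp5\xi\eta\cos2\varphi_k\right]+e_k.\end{aligned}\tag{5}$$
Here $\bar b=\frac12\sum_k b(\varphi_k)$, $h_1=-\frac92+\frac52\sum_k\cos2\varphi_k$ and $h_2=-9-h_1$. Also $|e_1-e_2|=O(\delta)\min\{X,Y\}$. The bound $|\psi|\le2$ persists by (5), and the bounds on $\xi,\eta$ are verified below.

For odd $j$, set $(z,Z,Z',\mu_j)=(\xi,X,Y,1)$. For even $j$, set $(z,Z,Z',\mu_j)=(\eta,Y,X,m)$. When both angles are in the $j$-th window, the coefficient $h_l$ of $z$ lies in $[-9.5,-9.45]$, and the other lies in $[0.45,0.5]$.

Suppose that at a time $t_j$ both angles lie in $\mathcal I_j$, that $Z'\le2r_1$, and that
$$L_j:=\mu_j\log\left(r_0/Z(t_j)\right)$$
is large. This holds at $t_1=0$, with $L_1=\log(r_0/\delta)$.

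*Waiting.* This phase lasts until $|z|=r_0$. The angles cannot leave $\mathcal I_j$. At its left end, $g=\theta$ exceeds the quadratic terms, which are at most $8r^2$. At its right end, $g=-s$, while the forward contribution of those terms is at most $7.5rr_0<s/2$.

On $\mathcal I_j$ we have $g'=-1$ and $b'=0$. Therefore $m\frac d{dt}|\chi|\le-|\chi|$ whenever $|\chi|$ equals $X$ or $Y$. Moreover, $|\psi-\bar b|\le3e^{-\tau}+O(r)$, where $\tau=t-t_j$. Integrating (5) gives an absolute constant $A$ such that
$$\begin{array}{lll}j\text{ odd:}&X\le AX(t_j)e^{10\tau},&Y\le Y(t_j)e^{-0.4\tau/m},\\ j\text{ even:}&X\le AX(t_j)e^{-0.4\kappa\tau},&Y\le Y(t_j)e^{10\tau/m}.\end{array}\tag{6}$$
Thus $Z'\le r/2$, and the phase lasts a time $T_j\ge(L_j-\log A)/10$. If it never ends, we are done.

*Release.* Assume for now that $Z'\le r_0$ throughout this phase, so that $|\chi|\le r_0$. While both angles are in the window, $|z|$ grows at exponential rate at least $9/\mu_j$. Within time $B\mu_j$, either $|z|$ reaches $r_1$ or an angle reaches the right end of the window.

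From then on, each angle has speed at least $\rho s/(2m)$ until it enters $\mathcal I_{j+1}$. Indeed, beyond $\varphi_j^*+2s$ the last bracket in (5) is at least $\theta-8r^2\ge s$. If an angle is still before that point, then both are in the window and $|z|\ge r_1$, so the bracket is at least $-2s+3.7s-s/2\ge s$.

Both angles therefore lie in $\mathcal I_{j+1}$ at a time $t_{j+1}$, at most $4m/(\rho s)$ later. Since $|\dot z|\le CZ/m$, a large $\rho$ ensures $Z\le2r_1$ up to that time.

*Recurrence.* The release lasts at most $B\mu_j$, and during it $\frac d{dt}Z'\le BZ'/m$ by (5). Combining this with (6) gives
$$L_{j+1}\ge0.04L_j-B\quad(j\text{ odd}),\qquad L_{j+1}\ge80L_j-B\quad(j\text{ even}).$$
For large $L_j$, the same estimates give $Z'<r_0$ throughout the release, which justifies that assumption by continuity. If $\delta$ is small enough, induction yields $L_{j+2}\ge3L_j$ for odd $j$. Hence $T_{2K+1}\ge2^K$, and all the stops used lie inside $\mathcal U$. ∎

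### C. Core

A *Möbius field* on a configuration has the form $\mathbf v_i=\Pi(\mathbf n_i)\mathbf c+\boldsymbol\omega\times\mathbf n_i$. The next result provides a network that yields easily to these fields and resists all others.

**Proposition 4.** For every $\gamma>0$ there is a finite connected weighted network in equilibrium, called a *cage*, with the following properties. It is invariant under the three coordinate reflections, and has six agents, its *terminals*, at $\pm\mathbf u_1,\pm\mathbf u_2,\pm\mathbf u_3$. Its tangent space is the $Q$-orthogonal direct sum of the Möbius fields and a space $\mathcal V$ on which $Q$ is positive definite. Writing $\mathbf v_T$ for the terminal values,
$$|Q(\mathbf v)|\le\gamma|\mathbf v_T|^2\ \text{ on Möbius fields},\qquad|\mathbf v_T|^2\le\gamma Q(\mathbf v)\ \text{ on }\mathcal V.$$

The proof is in Appendix A.

An *octagon* is a cycle with weights $1/\sqrt2$ through four coplanar terminals and four new agents, placed midway between them on their great circle. A *vane* is a cage with an octagon in the plane $(\mathbf u_1,\mathbf u_3)$. The *base* is a cage with two octagons of halved weights, in the planes $(\mathbf u_1,\mathbf u_3)$ and $(\mathbf u_2,\mathbf u_3)$.

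The *core* consists of the base and two vanes, all sharing their terminals at the poles $\pm\mathbf u_3$. Turn vane $k$ by $\mathcal R(\pm\varphi_k)$. This gives an equilibrium of the same energy for all angles, because each piece is separately in equilibrium. Denote the base agents at $\mathbf u_2,-\mathbf u_2,\mathbf u_3$ by $+,-,o$.

**Proposition 5.** Let $\gamma$ be small. With its poles fixed, a vane has positive definite Hessian modulo rotation about $\mathbf u_3$. In the core, prescribe
$$\mathbf v_+=\mathbf v_-=(\xi,0,\psi),\qquad \mathbf v_o=(0,\eta,0).$$
Then $Q$ is positive definite in the remaining displacements, modulo the two vane rotations. The minimum of $Q/2$ is $W_{\rm core}+O(\gamma)$ in $C^2(\mathcal U)$.

*Proof.* Let two consecutive terminals of an octagon move by $t,t'$ along its circle and by $z,z'$ normal to it. Minimizing (3) over the agent between them gives $\frac14(t-t')^2-zz'$. On a Möbius field, the four arcs therefore contribute
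$$|\mathbf c_\parallel|^2-4c_\perp^2,$$
where the components are taken relative to the plane of the octagon.

Now decompose the displacement of a cage as in Proposition 4. A Möbius field can take arbitrary tangent values at three distinct points, and is determined by them. We can thus solve the prescribed constraints for the Möbius part. Outside the cage's own form, the part $\mathbf v\in\mathcal V$ then enters only through $\mathbf v_T$, with bounded coefficients. Since $|\mathbf v_T|^2\le\gamma Q(\mathbf v)$, minimizing over $\mathcal V$ is a positive definite problem and changes the remaining form by $O(\gamma)$. This bound also holds for derivatives in any parameters of those coefficients.

For a vane, the average of the pole displacements determines the horizontal part of $\mathbf c$. The only free Möbius parameters are the axial rotation and $c_3$, and the latter contributes $c_3^2$. This proves the first claim. It also shows that vane $k$ contributes, up to $O(\gamma)$,
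$$(\mathbf c^T\mathbf a(\pm\varphi_k))^2-4(\mathbf c^T\mathbf a(\pm\varphi_k+\pi/2))^2.$$
For the base, the prescribed values force $\mathbf c=(\xi,\eta,\psi)$ and $\boldsymbol\omega=-\xi\mathbf u_2$. Its octagons contribute $\psi^2-\frac32(\xi^2+\eta^2)$. The sum of the three contributions is $2W_{\rm core}$. ∎

### D. Motor

A *motor* is a further network attached to the terminals of the base and of one vane. In this subsection those terminals are held in place, with the vane at angle $\varphi$. A motor agent at position $\mathbf v_i$ may also carry an energy term
$$-2c_i(\xi,0,\psi)\cdot\mathbf v_i,\qquad c_i\ge0. \tag{7}$$

**Proposition 6.** Fix $\delta'>0$ and a vane as in Proposition 5. For every $K\ge2$ there is a motor with $O(\log K)$ agents and coefficients at most $P$, invariant under the half-turn about $\mathbf u_3$. Its energy has a smooth branch of local minima for $|\xi|,|\psi|\le3$ and $0\le\varphi\le8K$. The branch respects the half-turn and has Hessian at least $1/P$. The minimum value differs from $W_{\rm mot}$ by a function whose first and second derivatives are at most $\delta'$. The constants depend only on $\delta'$ and the vane.

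*Proof.* Call an agent adjacent only to terminals a *follower*. If the weighted sum of its neighbors is $\mathbf H\ne0$, it has a nondegenerate minimum, of energy $-|\mathbf H|$ up to a constant. Any horizontal vector fixed in a cage is a nonnegative combination of its four horizontal terminals. We always add a follower together with its half-turn image.

*Harmonics.* Given vanes at angles $\vartheta_1,\vartheta_2$, a follower can produce the energy
$$-|\mathbf u_1+\zeta\mathbf a(\vartheta_1-\alpha_1)+\zeta\mathbf a(\vartheta_2-\alpha_2)|.$$
Write this as a product of two complex conjugate square roots and expand. The Fourier coefficient of index $\mathbf k$ is a nonzero constant times $e^{-i\mathbf k\cdot\boldsymbol\alpha}\zeta^{|k_1|+|k_2|}(1+O(\zeta))$.

Fix $\mathbf k\ne0$ and an integer $L>2(|k_1|+|k_2|)$. Sum these energies over the $L^2$ phases $\boldsymbol\alpha$ of a uniform grid, with weights $1+\cos(\mathbf k\cdot\boldsymbol\alpha-\alpha_0)$. Only indices congruent to $0$ or $\pm\mathbf k$ modulo $L$ survive. After scaling, we obtain $\cos(\mathbf k\cdot\boldsymbol\vartheta)$ with any desired phase and amplitude, up to a constant and a relative error $O(\zeta)$ in each fixed $C^l$ norm. The number of followers does not depend on $\zeta$. The same construction applies to one angle.

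*The term in $\psi$.* Take $\mathbf H=\sigma(\pm\mathbf u_3+\mathbf u_1+\mathbf a(\varphi-\alpha))$ and include (7). For the follower and its image, the terms linear in $\xi$ cancel. Their total minimum energy is a function of $\varphi$ plus
$$\mp4c_i\psi\,(3+2\cos(\varphi-\alpha))^{-1/2}+O(1/\sigma).$$
The function $(3+2\cos\varphi)^{-1/2}$ is a multiple of $|1+qe^{i\varphi}|^{-1}$ for some $q\in(0,1)$, so the binomial series shows that all its Fourier coefficients are nonzero. Its translates therefore span a dense subspace of $C^2$. Finitely many pairs thus approximate $-\frac12b(\varphi)\psi$.

Let $\bar g$ be the mean of $g$. Finitely many harmonics cancel the leftover function of $\varphi$ and supply the periodic function $\bar g\varphi-\int_0^\varphi g$, to any fixed accuracy.

*The term $-\bar g\varphi$.* Add $J$ more vanes on the same poles, with angles $\vartheta_1,\dots,\vartheta_J$, and put $\vartheta_0=\varphi$. Use harmonics to approximate the energy of a gear train,
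$$-\sigma'\sum_{l=1}^J\cos(\vartheta_{l-1}-2\vartheta_l)-\bar g\,2^J\sin\vartheta_J.$$
Take $2^J$ comparable to a large constant times $K$, and $\sigma'$ a large power of $K$. By Remark 2 there are minima near $\vartheta_l=2^{-l}\varphi$. Up to a constant, their value is close in $C^2$ to $-\bar g\,2^J\sin(2^{-J}\varphi)$. Its first two derivatives are as close as required to those of $-\bar g\varphi$.

Next take $1/\zeta$ a larger power of $K$. Finally, multiply the weights of the added vanes by a still larger power. Proposition 5 and Remark 2 make their deformations negligible. We have used a fixed number of successive minimizations, so the full Hessian is at least $1/P$. Local uniqueness gives the symmetry. ∎

## V. Weighted Graphs

Choose $\gamma$ and $\delta'$ small compared with $\delta^2/(\kappa\rho)$. They are now absolute constants. Attach a motor to the first vane of the core, and its mirror image to the second. Multiply all motor weights by $\varepsilon^2$, and realize (7) by edges of weight $\varepsilon c_i$ to both $+$ and $-$.

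Let $I_0=\sum|\mathbf u_3\times\mathbf n_i|^2$, summed over one vane. Put $m=\varepsilon^2/\kappa$ and $\lambda=\rho I_0/\varepsilon^2$, and assign the following drag coefficients.

| Agents | $+,-$ | $o$ | other core agents | motor agents |
|---|---|---|---|---|
| $m_i$ | $1/2$ | $m$ | $m/\lambda$ | $\varepsilon^2m/\lambda$ |

We use the moving frame in which $\mathbf n_+-\mathbf n_-$ points along $\mathbf u_2$, and $\mathbf n_o$ has zero first and positive third coordinate. The mirrors act in this frame. Both exchange the two vanes and the two motors, and $S_2$ exchanges $+$ and $-$.

**Theorem 7.** For $\varepsilon$ a suitable negative power of $K$, this connected network has $O(\log K)$ agents, weights at most $P$, and drag coefficients in $[1/P,1]$. There are a configuration $\mathbf n^*$ and a number $\nu=K^{-C}$ with the following property. Let a curve start within $\nu$ of $\mathbf n^*$. Suppose that, while the base terminals are within $0.1$ of their nominal positions in the moving frame, the curve satisfies (2) up to an error that is $\nu$-small along it at rate $1/m$ in that frame. Then these terminals stay within $0.01$ of their nominal positions until time $2^K$.

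*Proof.* In this proof the exponents in $P$ do not depend on $\varepsilon$. The symbol $O(\varepsilon^l)$ denotes a smooth function bounded by $P\varepsilon^l$, together with any fixed number of derivatives.

*Coordinates.* Write
$$\mathbf n_\pm=\left(\varepsilon\xi,\pm\sqrt{1-\varepsilon^2|\mathbf p|^2},\varepsilon\psi\right),\qquad\mathbf n_o=\left(0,\varepsilon\eta,\sqrt{1-\varepsilon^2\eta^2}\right).$$
Write each other core agent as $\exp_{\mathbf n_i^0}(\varepsilon\mathbf q_i)$, where $\mathbf n_i^0$ is its nominal position. On vane $k$, follow this by $\mathcal R(\pm\varphi_k)$, and require $\mathbf q$ to be orthogonal to the axial rotation field. Let $\mathbf y$ collect $\mathbf q$ and the motor positions.

Since $\mathbf n_++\mathbf n_-=2\varepsilon(\xi,0,\psi)$, Taylor expansion gives
$$D=\text{const}+\varepsilon^2W(\mathbf x,\mathbf y),$$
where $W$ is $Q/2$ for the core, plus the two motor energies, plus $O(\varepsilon)$. To treat $\mathbf y$ as Euclidean, extend all functions by normalizing the motor positions $\mathbf v_i$, and add $\sum(|\mathbf v_i|-1)^2$ to $W$. This changes no trajectory on the spheres.

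By Propositions 5 and 6 and Remark 2, there is a mirror-equivariant branch of minima $\mathbf y=\mathbf h(\mathbf x)$, with Hessian at least $1/P$. The gradient of $W(\mathbf x,\mathbf h(\mathbf x))$ differs from $\nabla W_0$ by at most $C(\gamma+\delta')+P\varepsilon$ in $C^1(\mathcal U)$.

*Equations of motion.* First ignore the error. In the moving frame, $\dot{\mathbf n}_i=\mathbf F_i/m_i-\boldsymbol\Omega\times\mathbf n_i$. The constraint on $\mathbf n_+-\mathbf n_-$ gives $\Omega_1,\Omega_3=O(\varepsilon)$.

To find $\Omega_2$, we use that the total torque about $\mathbf u_2$ vanishes. The torque on $+$ and $-$ together is $-\varepsilon^2\mathbf p^\perp\cdot\nabla_{\mathbf p}W$. In the coordinates $(\varphi_k,\varepsilon\mathbf q)$, the metric of a vane is $\operatorname{diag}(I_0,I)+O(\varepsilon)$. Its rotation fields about $\mathbf u_2$ and $\mathbf u_3$ are orthogonal up to $O(\varepsilon)$, by reflection symmetry. Hence the torque on all agents other than $+,-,o$ is $O(\varepsilon)\nabla_{\mathbf y}W+O(\varepsilon^3)$. The remaining torque acts on $o$, and the constraint on $\mathbf n_o$ gives
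$$\Omega_2=\kappa\,\mathbf p^\perp\cdot\nabla_{\mathbf p}W+O(\varepsilon^{-1})\nabla_{\mathbf y}W+O(\varepsilon).$$
Inverting the vane metric and inserting the drag coefficients, we obtain
$$\begin{aligned}\dot{\mathbf p}&=-\nabla_{\mathbf p}W-\Omega_2\mathbf p^\perp+O(\varepsilon),\\ m\dot\eta&=-\partial_\eta W+O(\varepsilon),\\ m\dot\varphi_k&=-\rho\,\partial_{\varphi_k}W+O(1)\nabla_{\mathbf y}W+O(\varepsilon),\\ m\dot{\mathbf y}&=-\lambda(I+O(\varepsilon))\nabla_{\mathbf y}W+O(1).\end{aligned}\tag{8}$$
The error in the theorem adds terms that are $P\varepsilon^{-C}\nu$-small along $(\mathbf x,\mathbf y)$. We choose $\nu$ after $\varepsilon$, so that these terms are $\varepsilon$-small.

*Reduction.* Let $\mathbf n^*$ correspond to $\mathbf x=(0,0,0,\varphi_1^*,\varphi_1^*)$ and $\mathbf y=\mathbf h(\mathbf x)$. Apply Proposition 1 in the time $t/m$, with $\mathbf w=\mathbf y-\mathbf h(\mathbf x)$ and $G=(I+O(\varepsilon))\nabla_{\mathbf y}W$. Its hypotheses follow from (8) and equivariance. Thus $\mathbf w$, and with it $\nabla_{\mathbf y}W$, is $P\varepsilon^2$-small along $\mathbf x$ at rate $1/m$.

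Even the term with coefficient $\varepsilon^{-1}$ is therefore $P\varepsilon$-small. For $\varepsilon$ a sufficiently small negative power of $K$, the first three lines of (8) become (4) with a $\delta^2$-small error. Proposition 3 keeps $\mathbf x$ in $\mathcal U$ until time $2^K$, and the terminals stay within $P\varepsilon\le0.01$ of their nominal positions. ∎

## VI. Unweighted Graphs

We now replace each agent by a clique. The next result says that a clique picks a uniform direction before a few outside edges can affect it.

**Proposition 8.** Let $n$ be large and $\tau_n=1.3\log n$. Consider
$$\dot{\mathbf n}_v=\Pi(\mathbf n_v)\mathbf M+\mathbf d_v(t),\qquad\mathbf M=\frac1n\sum_{v=1}^n\mathbf n_v,$$
with independent uniform initial directions. There are an event of probability at least $1/2$ and a direction $\mathbf z$, both determined by the initial directions, such that $\mathbf z$ is uniform conditionally on the event. On this event, all agents are within $9n^{-0.01}$ of $\mathbf z$ at time $\tau_n$, for all tangent disturbances with $\sum_v\int_0^{\tau_n}|\mathbf d_v|\le n^{-0.98}$.

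The proof is in Appendix B.

**Theorem 9.** There is an absolute constant $C$ such that, for all integers $K\ge2$ and $N\ge K^C$, some connected unweighted graph on $N$ agents satisfies
$$\Pr\{T\ge2^K\}\ge K^{-C\log K}$$
under protocol (1), with independent uniform initial directions.

*Proof.* Take the network of Theorem 7 and put $\bar N=N/\sum_i m_i$. Replace agent $i$ by a clique $V_i$ of size $N_i=\lfloor\bar Nm_i\rfloor$, and add the leftover vertices to $V_o$. Join $V_i$ to $V_j$ by $\lceil\Lambda a_{ij}\rceil$ edges, in such a way that all these edges together form a matching. We choose $\Lambda$ a large power of $K$, and require $N$ to exceed a much larger power. The graph is connected, and the mirrors lift to it.

*Initial stage.* Apply Proposition 8 to $V_i$ in the time $N_it$. At most $P$ of its agents have an outside neighbor, so the disturbance bound holds whatever the other cliques do. The events for different cliques are independent, and there are $O(\log K)$ cliques. Hence, with probability at least $K^{-C\log K}$, all the events occur and the vector of directions $(\mathbf z_i)$ is within $\nu/2$ of $\mathbf n^*$. We work on this event.

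Once a clique lies in a small cap, its internal forces cannot enlarge the cap. Outside forces enlarge its radius at rate at most $1$. Let $\mathbf d_v$ be the outside force on $v$. Two agents of the clique satisfy
$$\tfrac d{dt}|\mathbf n_v-\mathbf n_{v'}|\le-\tfrac12N_i|\mathbf n_v-\mathbf n_{v'}|+|\mathbf d_v|+|\mathbf d_{v'}|.$$
Let $\bar{\mathbf n}_i$ be the normalized mean of $V_i$, and put $\mathbf w_v=\mathbf n_v-\bar{\mathbf n}_i$. At time $t_*=10\log N/\min_iN_i$, agents of one clique without outside neighbors are within $N^{-2}$ of each other. The other agents are within $C/N_i$ of them. Thus $|\mathbf w|\le P/\bar N$ and $|\bar{\mathbf n}-\mathbf n^*|\le\nu$ at time $t_*$.

*Main stage.* The length of the mean of $V_i$ is $R_i=1-\sum_{v\in V_i}|\mathbf w_v|^2/(2N_i)$. Direct calculation gives
$$\dot{\mathbf n}_v=-N_iR_i\left(\mathbf w_v-\tfrac12|\mathbf w_v|^2(\bar{\mathbf n}_i+\mathbf w_v)\right)+\mathbf d_v, \tag{9}$$
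$$N_i\dot{\bar{\mathbf n}}_i=\Pi(\bar{\mathbf n}_i)\sum_{v\in V_i}\left(\mathbf d_v/R_i+\tfrac12N_i|\mathbf w_v|^2\mathbf w_v\right). \tag{10}$$
Reset time at $t_*$, and pass to the moving frame of $\bar{\mathbf n}$. Apply Proposition 1 with $\lambda=\bar N$ and $\mathbf x=\bar{\mathbf n}$, taking the first term of (9) as $-\lambda G$.

Its constants are independent of $N$. Indeed, only $P$ of the $\mathbf d_v$ are nonzero. For $|\mathbf w|\le\bar N^{-1/2}$, both $\dot{\bar{\mathbf n}}_i$ and the angular velocity of the frame have size and Lipschitz constant at most $P/\bar N$. Hence $\mathbf w$ is $(P/\bar N)$-small along $\bar{\mathbf n}$ at rate $1$.

At $\mathbf w=0$, the right side of (10) is $\Pi(\bar{\mathbf n}_i)\sum_j\lceil\Lambda a_{ij}\rceil\bar{\mathbf n}_j$. In the time $\Lambda t/\bar N$, the means therefore satisfy (2) with a $\nu$-small error at rate $1/m$. Here the choice of $\Lambda$ controls the rounding of weights, and the choice of $N$ controls all other terms.

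By Theorem 7, six cliques stay close to the vertices of a regular octahedron for a time at least $2^K\bar N/\Lambda\ge2^K$. They lie in no open hemisphere. By forward invariance, the agents did not lie in one earlier either. ∎

**Corollary 10.** Problem 1 has a negative answer. Moreover, for all large $N$:

1. some connected graph on $N$ agents has $\mathbb E\,T\ge\exp(N^c)$;
2. some connected graph on $N$ agents has $\Pr\{T\ge N^{\log N}\}\ge\exp(-C(\log\log N)^2)$.

*Proof.* With $K=\lfloor N^{1/C}\rfloor$, the time $2^K$ exceeds every polynomial in $N$ and $K^{C\log K}$. This answers Problem 1 and gives item 1. For item 2, take $K=\lceil(\log N)^2/\log2\rceil$. ∎

For unit inertia, $f(s)=s$ and linear damping $k$, the torque controller of [1] reads, in inertial coordinates,
$$\dot{\mathbf n}_i=\boldsymbol\omega_i\times\mathbf n_i,\qquad\dot{\boldsymbol\omega}_i=-k\boldsymbol\omega_i+\mathbf n_i\times\sum_{j\in\mathcal N_i}\mathbf n_j. \tag{11}$$

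**Corollary 11.** Consider (11) on the graph of Theorem 9, with $k\ge N^{C'}$ for a suitable absolute constant $C'$. Start at rest from independent uniform directions. With probability at least $K^{-C\log K}$, the agents lie in no open hemisphere at any time in $[k,k2^K]$.

*Proof.* The axial spins $\boldsymbol\omega_i^T\mathbf n_i$ remain zero. In the time $\tau=t/k$, the velocities $\mathbf v_i=d\mathbf n_i/d\tau$ satisfy
$$d\mathbf v_i/d\tau=-k^2(\mathbf v_i-\mathbf F_i)-|\mathbf v_i|^2\mathbf n_i,$$
where $\mathbf F$ is the field in (1). It follows that $|\mathbf v_i|\le N$ and $|\mathbf v-\mathbf F|\le N^C(e^{-k^2\tau}+k^{-2})$.

Up to $\tau=t_*$, the deviation from (1) has integral at most $N^Ck^{-2}$, which leaves the initial stage intact. Afterwards, Proposition 1 applies to $\mathbf v-\mathbf F$ in the moving frame, with $\lambda=k^2$, $G(\mathbf x,\mathbf w)=\mathbf w$, and $N^C$ in place of $P$. The deviation is thus $N^Ck^{-2}$-small along $\mathbf n$ at rate $1$, and the main stage absorbs it. ∎

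## VII. Conclusions

Almost global synchronization on $\mathcal S^2$ has no polynomial time guarantee over connected graphs, even for identical agents with unit weights and uniformly random initial directions. Although every unsynchronized equilibrium is unstable, the wait at one saddle can prepare a longer wait at a later one.

Our exponent $c$ is very small, and the graphs are highly structured. It remains open whether the median time can be superpolynomial, whether bounded degree allows a polynomial bound, and what happens on spheres of higher dimension.

## References

[1] P. O. Pereira and D. V. Dimarogonas, "Family of controllers for attitude synchronization on the sphere," arXi:1503.06326; *Automatica*, vol. 75, 2017.

[2] R. Olfati-Saber, "Swarms on sphere: A programmable swarm with synchronous behaviors like oscillator networks," *IEEE Conf. Decision and Control*, 2006.

[3] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Trans. Automatic Control*, vol. 63, 2018.

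[4] C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal, "Synchronization on circles and spheres with nonlinear interactions," arXiv:2405.18273.

[5] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341.

[6] B. Geshkovski, H. Koubbi, Y. Polyanskiy, and P. Rigollet, "Dynamic metastability in the self-attention model," arXiv:2410.06833.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," *NeurIPS*, 2017.

[8] J. Guckenheimer and P. Holmes, "Structurally stable heteroclinic cycles," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

[9] W. Paul, "Electromagnetic traps for charged and neutral particles," *Rev. Mod. Phys.*, vol. 62, 1990.

[10] R. T. Smith, "The second variation formula for harmonic mappings," *Proc. Amer. Math. Soc.*, vol. 47, 1975.

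[11] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[12] M. Lipton, R. Mirollo, and S. H. Strogatz, "The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry," *Chaos*, vol. 31, 2021.

## Appendix A. Proof of Proposition 4

Let $p$ be large. Take the product of the Gauss–Lobatto rule with $p+3$ heights and $2p+3$ equally spaced longitudes, and average it over the symmetry group of the cube. This gives nodes $\mathbf n_i$ and weights $\mu_i>0$, of total mass one, that integrate polynomials of degree $2p+2$ exactly. The Lobatto endpoint weight is $2/((p+2)(p+3))$, so each terminal has $\mu_i\ge cp^{-2}$.

Put $t=p^{-3/2}$, $k_0=1+t^2$, and $k_l=e^{-l(l+1)t}$ for $l\ge1$. With $\mathsf P_l$ the Legendre polynomials, define
$$a_{ij}=\mu_i\mu_j\sum_{l=0}^p(2l+1)k_l\mathsf P_l(\mathbf n_i^T\mathbf n_j).$$
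These weights are positive, because the heat kernel is positive and the omitted tail is smaller than $t^2$.

On $\ell^2(\mu)$, the operator $(\mathcal Kv)_i=\mu_i^{-1}\sum_ja_{ij}v_j$ multiplies spherical harmonics of degree $l\le p$ by $k_l$, and vanishes on their orthogonal complement. Thus $\mathcal K\mathbf n=k_1\mathbf n$, and the configuration is in equilibrium. By (3),
$$Q(\mathbf v)=\langle\mathbf v,(k_1-\mathcal K)\mathbf v\rangle,$$
where $\mathcal K$ acts on each Cartesian component.

Rotation fields lie in the kernel of the Hessian. The field $\Pi(\mathbf n)\mathbf c$ is $\frac23\mathbf c$ plus a harmonic of degree two. It is therefore an eigenvector of the Hessian on tangent fields, with eigenvalue
$$k_1-\tfrac23k_0-\tfrac13k_2=O(t^2).$$

Let $\mathcal V$ be the orthogonal complement of the Möbius fields among tangent fields. Each $\mathbf v\in\mathcal V$ has mean zero, so
$$\mathbf v=A\mathbf n+\sum_{l=2}^p\mathbf v^{(l)}+\mathbf v^{\rm rest},$$
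$$Q(\mathbf v)\ge c\sum_{l=2}^p\min\{1,tl^2\}\|\mathbf v^{(l)}\|^2+c\|\mathbf v^{\rm rest}\|^2.$$
Orthogonality to rotations makes the matrix $A$ symmetric. Tangency gives $\mathbf n^TA\mathbf n=-\mathbf n^T(\mathbf v-A\mathbf n)$, and hence $|A|^2\le CQ(\mathbf v)/t$. In particular, $Q$ is positive definite on $\mathcal V$.

At a terminal, $|\mathbf v^{(l)}|\le\sqrt{2l+1}\,\|\mathbf v^{(l)}\|$ and $|\mathbf v^{\rm rest}|\le Cp\|\mathbf v^{\rm rest}\|$. The Cauchy–Schwarz inequality yields
$$|\mathbf v_T|^2\le C(t^{-1}\log p+p^2)\,Q(\mathbf v)\le Cp^2Q(\mathbf v).$$
Multiplying all weights by $p^{5/2}$ proves the proposition with $\gamma=Cp^{-1/2}$. ∎

## Appendix B. Proof of Proposition 8

First let $\mathbf d_v=0$, and put $\ell(t)=\int_0^t|\mathbf M|$. We show that, with probability tending to one,
$$\ell(\tau_n)\le0.6\log n,\qquad\max_{v,v'}|\mathbf n_v(\tau_n)-\mathbf n_{v'}(\tau_n)|\le8n^{-0.01}. \tag{12}$$

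*Growth of the mean.* We have $\dot{\mathbf M}=(I-\Sigma)\mathbf M$, where $\Sigma=\frac1n\sum_v\mathbf n_v\mathbf n_v^T$. With probability tending to one, $|\mathbf M(0)|\le n^{-0.49}$ and $\|\Sigma(0)-I/3\|\le0.001$. Each agent moves by at most $\ell$. While $\ell\le0.01$, it follows that $|\mathbf M(t)|\le n^{-0.49}e^{0.68t}$. Thus $\ell\le0.01$ until time $0.71\log n$. Since $|\mathbf M|\le1$, the first bound in (12) follows.

*Gathering.* Regard $\mathcal S^2$ as the boundary of the Poincaré ball of curvature $-1$. For fixed boundary points $\mathbf x_1,\dots,\mathbf x_n$, let
$$\Phi(\mathbf y)=\frac1n\sum_v\log\frac{|\mathbf x_v-\mathbf y|^2}{1-|\mathbf y|^2}.$$
Its hyperbolic gradient is minus the mean of the unit directions in which the $\mathbf x_v$ are seen from $\mathbf y$. When $\mathbf y$ moves with velocity $-\mathbf M$, each such direction $\mathbf n$ moves with velocity $\Pi(\mathbf n)\mathbf M$ in a parallel frame. Hence, along $\dot{\mathbf y}=\operatorname{grad}\Phi$, these directions solve the undisturbed system; this is the reduction of [12].

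The flow has speed at most one. Each summand of $\Phi$ is a Busemann function, with Laplacian $2$, so the flow multiplies hyperbolic volume by $e^{2t}$.

Choose the $\mathbf x_v$ independent and uniform, and $\mathbf y(0)$ uniform in the hyperbolic ball of radius $n^{-0.51}$ about the origin. Given $\mathbf y(0)$, the directions are independent with density $1+O(n^{-0.51})$. Their joint $\chi^2$-divergence from the uniform law is $O(n^{-0.02})$. It therefore suffices to prove the second bound for this initial distribution.

Let $\mathcal B$ be the set of points within distance $\tau_n+1$ of the origin and within distance $d=0.01\log n$ of one of the $n$ geodesic rays from the origin to the $\mathbf x_v$. Its volume is at most $Cn\tau_ne^{2d}\le n^{1.03}$. Consequently,
$$\Pr\{\mathbf y(\tau_n)\in\mathcal B\}\le Cn^{1.53}e^{-2\tau_n}n^{1.03}=Cn^{-0.04}.$$
A ray at distance more than $d$ lies in a half-space at distance $d$, and so subtends an angle of at most $4\arctan e^{-d}$. If $\mathbf y(\tau_n)\notin\mathcal B$, all directions are therefore within $4n^{-0.01}$ of the direction to the origin. This proves (12).

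The event (12) is invariant under a common rotation. Conditionally on it, the undisturbed position $\mathbf z=\mathbf n_1(\tau_n)$ is uniform.

*Disturbances.* Let $e_v$ be the distance between the disturbed and undisturbed positions of agent $v$, and let $E=\sum_ve_v$. With $\mathbf M$ the undisturbed mean,
$$\dot e_v\le|\mathbf M|e_v+E/n+|\mathbf d_v|.$$
Summing and applying Gronwall's inequality gives $E(t)\le n^{-0.98}e^{t+\ell(t)}$. Substituting this back,
$$e_v(\tau_n)\le e^{\ell(\tau_n)}\left(n^{-1.98}e^{\tau_n}+n^{-0.98}\right)\le2n^{-0.08}.$$
Together with (12), this proves the proposition. ∎
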